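\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\rLP}{r_{\mathrm{LP}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lt}[1]{\langle #1\rangle}

\title{\Large Matroid Center on the real line has integrality gap $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Matroid Center problem asks for a set of centers, independent in a given matroid, that covers a finite metric space with the smallest possible radius. On the real line, Chen, Li, Liang and Wang (2016) ruled out every approximation factor below $2$, unless $\mathtt{P}=\mathtt{NP}$, and Angelidakis, Sergeev and Westermark (2021) obtained the factor $2.5$. Their algorithm selects pairwise disjoint balls and opens one center in each. No factor below $2.5$ can be guaranteed in this way if the center of each ball may be chosen arbitrarily. We ask whether this loss comes from the lower bound that disjoint balls provide, or only from the rounding.

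We show that it comes only from the rounding. On the real line, if every family of pairwise disjoint balls of radius $r$ has an independent transversal, then there is a solution of radius $2r$. Hence the canonical linear program has integrality gap at most $2$ for every matroid, and this is tight. It follows that the optimal radius can be estimated within a factor of $2$ in polynomial time, on the line and on the circle, which is best possible unless $\mathtt{P}=\mathtt{NP}$. The proof is a fixed-point argument, and it does not give a polynomial-time algorithm for finding the centers.
\end{abstract}

\section{Introduction}

In the $k$-Center problem, one has to cover a finite metric space $(X,d)$ by $k$ balls of the smallest possible common radius. We write $B_X(u,r) \coloneqq \{v\in X: d(u,v)\le r\}$ and $B_X(S,r)\coloneqq \bigcup_{u\in S}B_X(u,r)$. Balls are thus subsets of $X$, and two balls are disjoint when they share no point of $X$. The problem has a $2$-approximation algorithm~\cite{Gonzalez,HS}, and on the real line it can be solved exactly in polynomial time. This work concerns the variant in which a matroid replaces the bound on the number of centers.

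\begin{definition}[Matroid Center]
An instance consists of a finite metric space $(X,d)$ and a matroid $\mathcal M=(X,\mathcal I)$. A solution of radius $r$ is a set $S\in\mathcal I$ with $B_X(S,r)=X$. The task is to find a solution of the smallest radius, which we denote by $\OPT$.
\end{definition}

Distinct points may have the same location. We assume that $\mathcal M$ has positive rank and is given by an independence oracle, and we denote its rank function by $\rk$.

Chen, Li, Liang and Wang~\cite{CLLW} gave a $3$-approximation algorithm for general metrics, where the factor $3$ is optimal unless $\mathtt{P}=\mathtt{NP}$~\cite{Chuzhoy}. They also proved that the problem stays hard on the real line: even for partition matroids, it is $\mathtt{NP}$-hard to tell $\OPT\le 1$ from $\OPT\ge 2$. Angelidakis, Sergeev and Westermark~\cite{ASW} then gave a $2.5$-approximation algorithm for the line, and showed that the structural lemma behind it is tight.

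Both algorithms use the same lower bound on $\OPT$. If there is a solution of radius $r$, then any $k$ pairwise disjoint balls of radius $r$ have a union of rank at least $k$. This condition already follows from the non-emptiness of the canonical relaxation
\[
\mathcal P(r)\coloneqq\left\{y\in\mathbb R_{\ge0}^X \;\middle|\;
\begin{array}{ll}
\sum_{v\in Z}y(v)\le \rk(Z) & \forall Z\subseteq X\\[2pt]
\sum_{v\in B_X(u,r)}y(v)\ge 1 & \forall u\in X
\end{array}\right\}.
\]
Let $\rLP$ be the smallest $r$ with $\mathcal P(r)\neq\emptyset$. The analysis of~\cite{ASW} shows that $\OPT\le 2.5\,\rLP$ on the line, and it does so by looking at a single family of disjoint balls. It is natural to ask how much more the lower bound says when all such families are taken into account.

\paragraph{Our results.} We answer this question exactly. An \emph{$\alpha$-estimation algorithm} is a polynomial-time algorithm that outputs a number $R$ with $R\le \OPT\le\alpha R$.

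\begin{theorem}\label{thm:main}
Every instance of Matroid Center on the real line satisfies $\rLP\le\OPT\le 2\,\rLP$, and there is an instance with $\rLP=1$ and $\OPT=2$. In particular, there exists a $2$-estimation algorithm for Matroid Center on the real line.
\end{theorem}

The upper bound comes from the following Hall-type theorem.

\begin{theorem}\label{thm:hall}
Let $X$ be a finite set of points on the real line, let $\mathcal M$ be a matroid on $X$, and let $r\ge0$. Suppose that, for every $k$, the union of any $k$ pairwise disjoint balls $B_X(u,r)$, $u\in X$, has rank at least $k$. Then there is an independent set $S$ with $B_X(S,2r)=X$.
\end{theorem}

\begin{corollary}\label{cor:circle}
There exists a $2$-estimation algorithm for Matroid Center on a circle with the arc-length metric.
\end{corollary}

By the hardness result of~\cite{CLLW}, no $\alpha$-estimation algorithm with $\alpha<2$ exists for the line, and hence for the circle, unless $\mathtt{P}=\mathtt{NP}$. So, for estimating the optimal radius, the gap between $2$ and $2.5$ closes at $2$. We are not aware of an earlier bound below $2.5$ for general matroids, either on the integrality gap or on the estimation factor.

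\paragraph{Note.} Theorem~\ref{thm:hall} is an existence statement, and we leave open whether the set $S$ can be found in polynomial time. Estimation results of this kind are known from max-min allocation and scheduling~\cite{AFS,Svensson,HSz}. Theorem~\ref{thm:main} does have a consequence for the search problem. Whenever independence can be tested in polynomial time, a solution of radius $2\,\rLP$ always exists and can be verified in polynomial time. By the standard argument for total search problems~\cite{MP}, finding a $2$-approximate solution on the line is therefore not $\mathtt{NP}$-hard, unless $\mathtt{NP}=\mathtt{coNP}$.

\paragraph{Overview of techniques.} Suppose that every independent set leaves some point uncovered at radius $2r$. This gives a map from the complex of independent sets to the simplex on $X$. We construct a map in the other direction that sends each set of points to independent sets within distance $2r$ of it. The composition has no fixed point, although it factors through a simplex, and this contradicts the Hopf trace formula.

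The work lies in constructing the second map. The independent subsets of a set $Z$ form a complex whose connectivity grows with $\rk(Z)$, and hence with the number of disjoint balls inside $Z$. It is therefore enough to route the map through an intermediate complex in which every cell of high dimension is supported on many disjoint balls. We build this complex from two interleaved sequences of cuts of the line. The stretches between cuts of one sequence always contain enough disjoint balls, but may be too long. The stretches between cuts of the other sequence are never too long, but may contain too few balls. The key observation is that wherever the first sequence fails, the second one succeeds. Which sequence succeeds depends on the position and on the length of the stretch, so we do not obtain one partition of the line. The intermediate complex lets us make this choice separately for each stretch.

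Topological proofs of Hall-type theorems go back to Aharoni and Haxell~\cite{AH} and Meshulam~\cite{Meshulam}. They were applied to intervals and trees by Aharoni, Berger and Ziv~\cite{ABZ}, and extended to matroids by Kalai and Meshulam~\cite{KM} and Aharoni and Berger~\cite{AB}. Haxell and Szab\'o~\cite{HSz} used them to bound an integrality gap. Our fixed-point step is a variant of these arguments. The intermediate complex is modeled on the resolutions of monomial algebras~\cite{Anick}, and is assembled with standard homological tools~\cite{Weibel}.

\paragraph{Organization of material.} Section~\ref{sec:framework} recalls the threshold framework and shows why a single family of balls does not suffice. Section~\ref{sec:estimation} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:circle} from Theorem~\ref{thm:hall}, which is proved in Section~\ref{sec:hall}.

\section{The threshold framework and disjoint balls}\label{sec:framework}

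Let $\mathcal D\coloneqq\{d(u,v):u,v\in X\}$. The balls change only when the radius crosses a value of $\mathcal D$, so both $\OPT$ and $\rLP$ belong to $\mathcal D$. Following Hochbaum and Shmoys~\cite{HS}, one can try each $r\in\mathcal D$, and for each of them either rule out radius $r$ or establish radius $\alpha r$.

The algorithms of~\cite{CLLW,ASW} do this by choosing a family of pairwise disjoint balls of radius $r$, and computing an independent transversal of it by matroid intersection. If there is none, then $r<\OPT$. Otherwise the transversal is returned. Every transversal has radius at most $\alpha r$ if and only if every set $B_X(u,\alpha r)$ contains a member of the family. On the line, such a family always exists for $\alpha=2.5$~\cite{ASW}. The example in~\cite{ASW} shows that the sufficient condition used there cannot be met for a smaller $\alpha$. The following example excludes every family.

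\begin{observation}\label{obs:barrier}
Let $X=\{0,1,\dots,18\}\setminus\{6,12\}$, $r=2$ and $\alpha<2.5$. There is no family of pairwise disjoint balls of radius $r$ such that every set $B_X(u,\alpha r)$, $u\in X$, contains one of them.
\end{observation}

\begin{proof}
Suppose that there is one, and write $B_v\coloneqq B_X(v,2)$. Distances are integers, so every set $B_X(u,4)$ contains a member. For $u=0$, this member is $B_0$, $B_1$ or $B_2$, and it contains the point $2$. For $u=5$, it is one of $B_3,B_4,B_5,B_7$. The first two of these contain $2$, so the family includes $B_5$ or $B_7$, both of which contain $7$. By symmetry, it includes $B_{11}$ or $B_{13}$, both of which contain $11$.

For $u=8$ the candidates are $B_7,\dots,B_{10}$, and for $u=10$ they are $B_8,\dots,B_{11}$. All of them contain $9$, so one member serves both points, and it is $B_8$, $B_9$ or $B_{10}$. Each of these contains $7$ or $11$, which contradicts disjointness.
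\end{proof}

\section{A $2$-estimation algorithm for Matroid Center on the real line}\label{sec:estimation}

In this section we assume Theorem~\ref{thm:hall} and deduce the other two results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The indicator vector of an optimal solution lies in $\mathcal P(\OPT)$, so $\rLP\le\OPT$. Now let $y\in\mathcal P(r)$, and let $Z$ be the union of $k$ pairwise disjoint balls of radius $r$. Then $\rk(Z)\ge\sum_{v\in Z}y(v)\ge k$. Theorem~\ref{thm:hall}, applied with $r=\rLP$, gives $\OPT\le2\,\rLP$.

One can separate over the matroid polytope in polynomial time, so the ellipsoid method decides whether $\mathcal P(r)$ is empty in polynomial time~\cite{GLS}. The estimation algorithm does this for all $r\in\mathcal D$ and outputs $\rLP$.

For tightness, we use two of the three-point groups from the reduction in~\cite{CLLW}. Let $X=\{0,1,2,10,11,12\}$, and allow at most one center from each of the pairs $\{0,2\}$, $\{10,12\}$ and $\{1,11\}$. The vector with all entries $1/2$ lies in $\mathcal P(1)$. A solution of radius below $2$ must contain, from each group, the middle point or both outer points, and no such set is independent. Hence $\rLP\le1$ and $\OPT\ge2$, and the upper bound forces equality in both.
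\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circle}]
Let $\Lambda$ be the circumference. For each $p\in X$ with $\{p\}\in\mathcal I$, we define an instance on the line. Every point of $X\setminus\{p\}$ is placed at its clockwise distance from $p$, and two new points $p',p''$ are placed at $0$ and $\Lambda$. The matroid is the direct sum of the contraction $\mathcal M/p$ and the free matroid on $\{p',p''\}$. Some optimal solution of this instance contains both $p'$ and $p''$.

For $S\subseteq X\setminus\{p\}$, the set $S\cup\{p\}$ is independent in $\mathcal M$ if and only if $S\cup\{p',p''\}$ is independent in the new matroid. The two sets also have the same radius, because a shortest arc from a point to its nearest center in $S\cup\{p\}$ does not have $p$ in its interior. So $\OPT$ is the minimum of the optimal radii of these line instances, and we output the minimum of their estimates.
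\end{proof}

\section{A Hall-type theorem for balls on the real line}\label{sec:hall}

We now prove Theorem~\ref{thm:hall}, starting with some notation. Number the points from left to right, breaking ties arbitrarily, and identify $X$ with $\{1,\dots,n\}$, where $n\ge1$. From here on, intervals such as $[a,b)$ and $(a,b)$ are sets of consecutive integers. For two intervals, $Y<Y'$ means that every element of $Y$ is smaller than every element of $Y'$. The \emph{components} of a set $Z\subseteq X$ are its maximal non-empty intervals.

For $u\in X$, the \emph{ball} $B(u)\coloneqq B_X(u,r)$ is an interval $[\lambda(u),\rho(u)]$. To avoid boundary cases, we treat every integer $u\notin X$ as an isolated point, with $B(u)=\{u\}$ and $\lambda(u)=\rho(u)=u$. The maps $\lambda,\rho:\mathbb Z\to\mathbb Z$ are non-decreasing, and the symmetry of the distance gives
\begin{equation}\label{eq:sym}
\lambda(v)\le u\iff v\le\rho(u)\qquad\text{for all }u,v\in\mathbb Z.
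\end{equation}
The \emph{window} of $u\in X$ is the interval
\[
W(u)\coloneqq\bigcup_{v\in B(u)}B(v)=[\lambda(\lambda(u)),\rho(\rho(u))].
\]
Since $W(u)\subseteq B_X(u,2r)$, it suffices to find an independent set that meets every window. For $\sigma\subseteq X$, we put $W(\sigma)\coloneqq\bigcup_{u\in\sigma}W(u)$.

Let $F(u)\coloneqq\rho(\rho(u))+1$, and let $F^k$ be the $k$-th iterate of $F$. The map $F$ is non-decreasing, and $F(u)>u$. Applying~\eqref{eq:sym} twice, we get
\begin{equation}\label{eq:F}
v\ge F(u)\iff B(u)<B(v)\iff u<\lambda(\lambda(v)).
\end{equation}
For a finite set $Z\subseteq\mathbb Z$, let $\nu(Z)$ be the largest number of pairwise disjoint balls contained in $Z$. The hypothesis of Theorem~\ref{thm:hall} gives
\begin{equation}\label{eq:hyp}
\rk(Z)\ge\nu(Z)\qquad\text{for all }Z\subseteq X.
\end{equation}

The following structural lemma, proved in Section~\ref{sec:paths}, is the geometric core of the argument.

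\begin{lemma}\label{lem:paths}
For every $j\ge1$ there is a finite, possibly empty, path $\Pi_j$, each of whose vertices and edges $c$ is labeled by a non-empty interval $L(c)\subseteq X$, such that the following hold.
\begin{enumerate}
\item Both endpoints of the vertex labels are non-decreasing along $\Pi_j$. The label of an edge is the smallest interval containing the labels of its two vertices.
\item Every vertex $v$ of $\Pi_j$ has $\nu(L(v))\ge2j-1$, and every edge $e$ of $\Pi_j$ has $\nu(L(e))\ge2j$.
\item For all $i,j\ge1$ and every vertex $v$ of $\Pi_{i+j}$, there are vertices $v'$ of $\Pi_i$ and $v''$ of $\Pi_j$ with $L(v')<L(v'')$ and $L(v')\cup L(v'')\subseteq L(v)$.
\item If $0\le p<q\le n+1$ and $F^{2j}(p)\le q$, then $\Pi_j$ has a vertex $v$ with $L(v)\subseteq(p,q)$.
\end{enumerate}
\end{lemma}

All chain complexes below are over the field $\mathbb F_2$. We call a complex \emph{acyclic} if its homology vanishes in every degree, including degree $0$. Let $\Sigma$ be the complex whose basis consists of all sets $\sigma\subseteq X$, including the empty set, where $\sigma$ has degree $|\sigma|$ and
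\[
\partial\sigma=\sum_{u\in\sigma}(\sigma\setminus\{u\}).
\]
This is the augmented chain complex of a simplex, graded by cardinality, so it is acyclic. For $Z\subseteq X$, let $C(Z)$ be the complex defined in the same way on the independent subsets of $Z$. We use one fact about matroids, which follows from the shellability of matroid complexes (see~\cite{Bjorner}):
\begin{equation}\label{eq:conn}
\text{the homology of $C(Z)$ vanishes in every degree smaller than $\rk(Z)$.}
\end{equation}
In Section~\ref{sec:map}, we combine this fact with Lemma~\ref{lem:paths} to obtain the following map.

\begin{lemma}\label{lem:map}
If~\eqref{eq:hyp} holds, then there is a chain map $\varphi:\Sigma\to C(X)$ that sends the basis element $\emptyset$ to the basis element $\emptyset$ and satisfies $\varphi(\sigma)\in C(W(\sigma))$ for all $\sigma\subseteq X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
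Suppose that every independent set misses some window. For a non-empty independent set $I$, let $\Sigma_I$ be the span of all $\sigma$ with $I\not\subseteq W(\sigma)$. This is a subcomplex of $\Sigma$ that contains $\emptyset$, and $\Sigma_{I'}\subseteq\Sigma_I$ whenever $\emptyset\ne I'\subseteq I$. Choose $u$ with $W(u)\cap I=\emptyset$. If $\sigma$ is a basis element of $\Sigma_I$, then so is $\sigma\cup\{u\}$. Hence $\Sigma_I$ is a cone, and it is acyclic.

We define a chain map $\psi:C(X)\to\Sigma$ by induction on the degree, so that $\psi(\emptyset)=\emptyset$ and $\psi(I)\in\Sigma_I$ for all $I\neq\emptyset$. When we reach $I$, the chain $\psi(\partial I)$ is a cycle of $\Sigma_I$, and we let $\psi(I)$ be a chain of $\Sigma_I$ of degree $|I|$ with this boundary.

Consider the chain map $\varphi\psi:C(X)\to C(X)$. For $I\ne\emptyset$, the chain $\varphi\psi(I)$ is a sum of chains from complexes $C(W(\sigma))$ with $I\not\subseteq W(\sigma)$, so the coefficient of $I$ in it is $0$. Since $\varphi\psi(\emptyset)=\emptyset$, the trace of $\varphi\psi$, summed over all degrees, is $1$. By the Hopf trace formula over $\mathbb F_2$, this equals the trace of the induced map on homology. But $\varphi\psi$ factors through the acyclic complex $\Sigma$, so the induced map is zero, a contradiction.
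\end{proof}

\subsection{The proof of Lemma~\ref{lem:paths}}\label{sec:paths}

Let $g_i\coloneqq i$ for $i\le0$, and $g_{i+1}\coloneqq F(g_i)$ for $i\ge0$. Then $g_{i+1}=F(g_i)$ for all $i\in\mathbb Z$. Let $h_i\coloneqq\rho(g_i)+1$. We have $g_i<h_i\le g_{i+1}$, and by~\eqref{eq:F},
\begin{equation}\label{eq:ball}
B(g_i)\subseteq[h_{i-1},h_i).
\end{equation}
We merge the two sequences by setting $m_{2i}\coloneqq g_i$ and $m_{2i+1}\coloneqq h_i$. The sequence $(m_t)_{t\in\mathbb Z}$ is non-decreasing and unbounded in both directions.

For $j\ge1$, we call an index $t$ \emph{$j$-good} if
\[
\text{(a)}\quad\nu\big([m_t,m_{t+4j})\big)\ge2j
\qquad\text{and}\qquad
\text{(b)}\quad F^{2j}(m_t)\ge m_{t+4j}.
\]
Every odd index satisfies (a), by~\eqref{eq:ball}, and every even index satisfies (b), with equality. The next lemma says that a failure of (b) at an odd index produces the balls that its two neighbors need for (a).

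\begin{lemma}\label{lem:phases}
Let $k=2j$. If the index $2i+1$ is not $j$-good, then $2i$ and $2i+2$ are both $j$-good, and $\nu([g_{i+1},g_{i+k}))\ge k-1$.
\end{lemma}

\begin{proof}
Let $z_a\coloneqq F^a(h_i)$ for $0\le a\le k$. By~\eqref{eq:F}, we have $B(z_0)<B(z_1)<\dots<B(z_k)$. Since $z_0>\rho(g_i)$, we get from~\eqref{eq:sym} and monotonicity that
\[
\lambda(z_0)>g_i\qquad\text{and}\qquad\lambda(z_1)>\rho(z_0)\ge\rho(\rho(g_i))=g_{i+1}-1.
\]
The index $2i+1$ violates (b), which means that $z_k<h_{i+k}$, or equivalently $z_k\le\rho(g_{i+k})$. In the same way, this gives
\[
\rho(z_{k-1})<\lambda(z_k)\le g_{i+k}\qquad\text{and}\qquad\rho(z_k)\le\rho(\rho(g_{i+k}))<g_{i+k+1}.
\]
So the balls $B(z_0),\dots,B(z_{k-1})$ lie in $[g_i,g_{i+k})$, and the balls $B(z_1),\dots,B(z_k)$ lie in $[g_{i+1},g_{i+k+1})$. This is (a) for the indices $2i$ and $2i+2$. The $k-1$ balls common to both lists lie in $[g_{i+1},g_{i+k})$.
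\end{proof}

By Lemma~\ref{lem:phases}, at least one of any two adjacent indices is $j$-good. We first define $\Pi_j$ as a two-way infinite path with labels in $\mathbb Z$. Its vertices are the pairs $(t,t')$ of consecutive $j$-good indices, in their natural order, so that $t<t'\le t+2$. We set
\[
L(t,t')\coloneqq[m_{t'},m_{t+4j}).
\]
The edge between $(t,t')$ and $(t',t'')$ gets the label $[m_{t'},m_{t'+4j})$. We verify the four properties, beginning with the second.

\medskip\noindent\emph{Property 2.} For edges, this is condition (a). For a vertex $(t,t')$, let $k=2j$. There are three cases.
\begin{itemize}
\item $t=2i+1$. Then $L(t,t')\supseteq[h_{i+1},h_{i+k})$, which contains $B(g_{i+2}),\dots,B(g_{i+k})$ by~\eqref{eq:ball}.
\item $t=2i$ and $t'=2i+1$. Then $L(t,t')=[h_i,g_{i+k})\supseteq[h_i,h_{i+k-1})$, which contains the balls $B(g_{i+1}),\dots,B(g_{i+k-1})$.
\item $t=2i$ and $t'=2i+2$. Then $L(t,t')=[g_{i+1},g_{i+k})$ and $2i+1$ is not $j$-good, so Lemma~\ref{lem:phases} applies.
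\end{itemize}
In each case $\nu(L(t,t'))\ge k-1$. In particular, all labels are non-empty.

\medskip\noindent\emph{Property 1.} This now follows from the monotonicity of $(m_t)$.

\medskip\noindent\emph{Property 3.} Let $(s,s')$ be a vertex of $\Pi_{i+j}$. Let $(t,t')$ be the vertex of $\Pi_i$ with $t<s'\le t'$, and let $(u,u')$ be the vertex of $\Pi_j$ with $u<t+4i\le u'$. Then $u\le s'+4i-2\le s+4i$. As the labels are non-empty, we obtain
\[
m_{s'}\le m_{t'}<m_{t+4i}\le m_{u'}<m_{u+4j}\le m_{s+4(i+j)}.
\]
So we can take $v'=(t,t')$ and $v''=(u,u')$.

\medskip\noindent\emph{Property 4.} Let $(t,t')$ be the vertex of $\Pi_j$ with $m_t\le p<m_{t'}$. By (b),
\[
m_{t+4j}\le F^{2j}(m_t)\le F^{2j}(p)\le q,
\]
and so $L(t,t')\subseteq(p,q)$.

\medskip
Finally, we keep only the vertices and edges whose labels are contained in $X$. By Property~1 and the unboundedness of $(m_t)$, they form a finite subpath, and all four properties are preserved. This proves Lemma~\ref{lem:paths}.

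\subsection{The proof of Lemma~\ref{lem:map}}\label{sec:map}

We obtain $\varphi$ as a composition $\Sigma\to K\to C(X)$, where the cells of $K$ are products of vertices and edges of the paths $\Pi_j$. Rather than write down the boundary operator of $K$, we define a simpler object $N$ and construct $K$ as a resolution of it.

\paragraph{Systems and resolutions.}
A \emph{system} $N$ assigns a finite-dimensional chain complex $N(Z)$, in non-negative degrees, to every $Z\subseteq X$. It also assigns a chain map $N(Z')\to N(Z)$ to every inclusion $Z'\subseteq Z$, compatibly with identities and composition. We use the same symbol for a chain and for its images under these maps. A \emph{morphism} $f:N\to N'$ is a family of chain maps $f_Z:N(Z)\to N'(Z)$ that commute with them. Subsystems and quotients are formed separately for each $Z$.

A \emph{labeled complex} is a chain complex $K$ with a finite basis of \emph{cells}. Each cell $c$ has a degree $\deg c\ge0$ and a label $L(c)\subseteq X$, and $\partial c$ is a sum of cells whose labels are contained in $L(c)$. We regard $K$ as a system, where $K(Z)$ is spanned by the cells with $L(c)\subseteq Z$. For example, $\Sigma$ is a labeled complex with $L(\sigma)=W(\sigma)$, and the system $C$ is a labeled complex with $L(I)=I$.

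To define a morphism $f$ from a labeled complex to a system $N$, it suffices to choose, for each cell $c$, a chain $f(c)\in N(L(c))$ of degree $\deg c$ with $\partial f(c)=f(\partial c)$. We always make these choices in order of increasing degree. When we reach $c$, the chain $f(\partial c)$ is then already defined, and it is a cycle of $N(L(c))$.

\begin{definition}[Light resolution]
A \emph{resolution} of a system $N$ is a morphism $\pi:K\to N$ from a labeled complex such that every $\pi_Z$ is surjective and has an acyclic kernel. It is \emph{light} if $\deg c\le\nu(L(c))$ for every cell $c$ of $K$.
\end{definition}

The next lemma consists of versions of the comparison theorem and the horseshoe lemma (see~\cite{Weibel}). We include the proof because we have to keep track of the labels.

\begin{lemma}\label{lem:standard}
Let $N$ be a system.
\begin{enumerate}
\item If $\pi:K\to N$ is a resolution and $f:K'\to N$ is a morphism from a labeled complex, then there is a morphism $\tilde f:K'\to K$ with $\pi\tilde f=f$.
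\item If $N'$ is a subsystem of $N$, and both $N'$ and $N/N'$ have light resolutions, then so does $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every resolution $\pi:K\to N$ has the following property.
\begin{quote}
$(\ast)$ If $x\in N(Z)$ has degree $a$, and $z\in K(Z)$ is a cycle of degree $a-1$ with $\pi z=\partial x$, then there is $\tilde x\in K(Z)$ of degree $a$ with $\pi\tilde x=x$ and $\partial\tilde x=z$.
\end{quote}
Indeed, take any $x_0$ with $\pi x_0=x$. Then $z+\partial x_0$ is a cycle in the kernel of $\pi_Z$, so it equals $\partial x_1$ for some $x_1$ in that kernel, and $\tilde x=x_0+x_1$ works.

For the first part, we obtain $\tilde f(c)$ by applying $(\ast)$ with $Z=L(c)$, $x=f(c)$ and $z=\tilde f(\partial c)$.

For the second part, let $\pi':K'\to N'$ and $\pi'':K''\to N/N'$ be light resolutions, and let $\partial''$ be the boundary operator of $K''$. We start with $K=K'$ and $\pi=\pi'$, and add the cells $c$ of $K''$ in order of increasing degree, keeping their degrees and labels. We let $\pi(c)\in N(L(c))$ be any preimage of $\pi''(c)$ of the same degree, and we set $\partial c\coloneqq\partial''c+\tau(c)$, where $\tau(c)\in K'(L(c))$ is chosen as follows. Let
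\[
z\coloneqq\partial(\partial''c)\qquad\text{and}\qquad x\coloneqq\partial\pi(c)+\pi(\partial''c),
\]
where $\partial''c$ is viewed as a chain in the part of $K$ built so far. The chain $z$ is a cycle, and it lies in $K'(L(c))$ because $\partial''\partial''c=0$. The chain $x$ lies in $N'(L(c))$ because $\pi''$ is a chain map, and $\partial x=\pi'z$. Property $(\ast)$ for $\pi'$ gives $\tau(c)$ with $\partial\tau(c)=z$ and $\pi'\tau(c)=x$. These two equations say that $\partial\partial c=0$ and $\pi(\partial c)=\partial\pi(c)$.

In the end, $K'$ is a subcomplex of $K$ with quotient $K''$, and $\pi$ restricts to $\pi'$ and induces $\pi''$. By the snake lemma, $\pi_Z$ is surjective, and there is an exact sequence
\[
0\to\ker\pi'_Z\to\ker\pi_Z\to\ker\pi''_Z\to0 .
\]
So $\ker\pi_Z$ is acyclic. The resolution is light, since no degree or label was changed.
\end{proof}

\paragraph{The system of words.}
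Consider words in the letters $\lt1,\lt2,\dots$. The letter $\lt j$ has \emph{weight} $j$ and \emph{degree} $2j-1$, and the weight and the degree of a word are the sums over its letters. Let $\epsilon$ be the empty word. On the vector space spanned by all words, we define $\partial$ by
\[
\partial\epsilon=0,\qquad\partial\lt1=\epsilon,\qquad\partial\lt j=\sum_{i=1}^{j-1}\lt i\lt{j-i}\quad(j\ge2),\qquad\partial(ww')=(\partial w)w'+w(\partial w').
\]
In other words, $\partial$ deletes a letter $\lt1$ or splits a letter in two, in all possible ways. For $j\ge2$, the expansion of $\partial\partial\lt j$ consists of two copies of $\lt{j-1}$ and two copies of each three-letter word of weight $j$. Hence $\partial\partial$ vanishes on all letters, and, by the product rule over $\mathbb F_2$, on all words.

A word $\lt{j_1}\cdots\lt{j_\ell}$ \emph{fits} in an interval $Y\subseteq X$ if there are vertices $v_1,\dots,v_\ell$ of $\Pi_{j_1},\dots,\Pi_{j_\ell}$, respectively, whose labels lie in $Y$ and satisfy $L(v_1)<\dots<L(v_\ell)$. The empty word always fits. Let $N(Y)$ be the span of the words that fit in $Y$. By Lemma~\ref{lem:paths}, it is finite-dimensional (Property~2) and closed under $\partial$ (Property~3). For a set $Z\subseteq X$ with components $Y_1<\dots<Y_b$, we define
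\[
N(Z)\coloneqq N(Y_1)\otimes\dots\otimes N(Y_b).
\]
A basis element of $N(Z)$ is thus a tuple of words, one for each component. In particular, $N(\emptyset)=\mathbb F_2$, in degree $0$.

For $Z'\subseteq Z$, the map $N(Z')\to N(Z)$ assigns to each component $Y$ of $Z$ the concatenation, from left to right, of the words of the components of $Z'$ inside $Y$. If there are no such components, it assigns $\epsilon$. The resulting word fits in $Y$, and the map commutes with $\partial$ by the product rule. So $N$ is a system.

\begin{lemma}\label{lem:in}
There is a morphism $f:\Sigma\to N$ such that $f_\emptyset$ is an isomorphism.
\end{lemma}

\begin{proof}
Let $A_s$ be the complex spanned by all words of weight at most $s$. We claim that $A_s$ is acyclic for $s\ge1$. This is clear for $A_1$, whose basis is $\epsilon,\lt1$. For $s\ge2$, identify a word of weight exactly $s$ with the set of weights of its proper non-empty prefixes, which is an arbitrary subset of $\{1,\dots,s-1\}$. In $A_s/A_{s-1}$, the operator $\partial$ adds one element to this set in all possible ways. So this quotient is, up to regrading, the augmented cochain complex of a non-empty simplex, and it is acyclic. The claim follows by induction on $s$.

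For a non-empty interval $Y=(p,q)\subseteq X$, let $\mu(Y)$ be the largest $s\ge0$ with $F^{2s}(p)\le q$. By Property~4, the letter $\lt s$ fits in $Y$ for every $1\le s\le\mu(Y)$. By repeated use of Property~3, so does every word of weight $s$. Hence $A_{\mu(Y)}\subseteq N(Y)$. For $Z$ with components $Y_1<\dots<Y_b$, let
\[
A(Z)\coloneqq A_{\mu(Y_1)}\otimes\dots\otimes A_{\mu(Y_b)}\subseteq N(Z).
\]

We check that $A$ is a subsystem of $N$. Let $Z'\subseteq Z$, let $Y=(p,q)$ be a component of $Z$, and let $Y'_a=(p_a,q_a)$, for $1\le a\le\ell$, be the components of $Z'$ inside $Y$, from left to right. Distinct components are separated by at least one point, so $p\le p_1<q_1\le p_2<\dots<q_\ell\le q$. Since $F$ is non-decreasing, it follows that $\mu(Y)\ge\sum_a\mu(Y'_a)$. So concatenation maps $A(Z')$ into $A(Z)$.

Suppose now that $Z$ contains a window $W(u)$, and let $Y=(p,q)$ be the component that contains it. Then $F(p)\le u$ by~\eqref{eq:F}, and $F(u)\le q$ by the definition of $F$. Hence $\mu(Y)\ge1$. So one factor of $A(Z)$ is acyclic, and by the K\"unneth formula $A(Z)$ is acyclic.

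We can now define $f$, with values in $A$. The cell $\emptyset$ is the only cell of $\Sigma$ with an empty label, and we send it to the generator of $A(\emptyset)=N(\emptyset)$. For $\sigma\ne\emptyset$, the complex $A(W(\sigma))$ is acyclic, so it contains a chain $f(\sigma)$ with boundary $f(\partial\sigma)$.
\end{proof}

\begin{lemma}\label{lem:out}
The system $N$ has a light resolution.
\end{lemma}

\begin{proof}
The \emph{total word} of a basis element of $N(Z)$ is the concatenation of all its words. It fits in $X$, and it is preserved by the maps $N(Z')\to N(Z)$. List the words that fit in $X$ by increasing weight, and those of equal weight by decreasing length. The operator $\partial$ either lowers the weight of the total word, or keeps the weight and increases the length. So the basis elements whose total word lies in a given initial segment of the list span a subsystem of $N$.

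The successive quotients of these subsystems are systems $N_w$, one for each word $w$ in the list. The complex $N_w(Z)$ is spanned by the basis elements of $N(Z)$ with total word $w$. It is concentrated in degree $\deg w$, and its boundary operator is zero. By the second part of Lemma~\ref{lem:standard}, it suffices to give a light resolution of each $N_w$.

Let $w=\lt{j_1}\cdots\lt{j_\ell}$. We define a labeled complex $K_w$ whose cells are the tuples $c=(c_1,\dots,c_\ell)$, where $c_a$ is a vertex or an edge of $\Pi_{j_a}$ and $L(c_1)<\dots<L(c_\ell)$. The label of $c$ is $\bigcup_aL(c_a)$, and its degree is $\deg w$ plus the number of edges in $c$. Its boundary is the sum of the tuples obtained by replacing one edge by one of its two vertices, as in a product of paths. For $w=\epsilon$ there is a single cell, with degree $0$ and an empty label.

A vertex of $\Pi_j$ contributes $2j-1$ to the degree of a cell, and an edge contributes $2j$. Since the intervals $L(c_a)$ are disjoint, Property~2 gives
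\[
\deg c\le\sum_{a=1}^{\ell}\nu(L(c_a))\le\nu(L(c)).
\]

Let $c$ be a cell of $K_w(Z)$. Each interval $L(c_a)$ lies in one component of $Z$. Assigning the letter $\lt{j_a}$ to that component gives a basis element of $N_w(Z)$, which we call the \emph{type} of $c$. All cells in $\partial c$ have the same type as $c$. We define $\pi_Z:K_w(Z)\to N_w(Z)$ by sending each cell that consists only of vertices to its type, and every other cell to $0$. An edge has two vertices, so $\pi_Z$ is a chain map. These maps form a morphism, and they are surjective by the definition of fitting.

It remains to show that $\pi_Z$ induces an isomorphism on homology, since its kernel is then acyclic. The complex $K_w(Z)$ is a direct sum over types. If $Z$ has components $Y_1<\dots<Y_b$, then the summand of type $(w_1,\dots,w_b)$ is $K_{w_1}(Y_1)\otimes\dots\otimes K_{w_b}(Y_b)$. By the K\"unneth formula, we only need the following statement.
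\begin{quote}
If a word $w$ fits in an interval $Y$, then the homology of $K_w(Y)$ is one-dimensional, and it is generated by a cell that consists only of vertices.
\end{quote}

We use induction on the length of $w$. The statement is trivial for $\epsilon$, so let $w=\lt jw'$. Let $v$ be the first vertex of $\Pi_j$ whose label lies in $Y$, and let $Y'$ be the part of $Y$ to the right of $L(v)$. Take any cell $(c_1,\dots,c_\ell)$ of $K_w(Y)$, and keep $c_2,\dots,c_\ell$ fixed. The possible choices of $c_1$ are the vertices and edges of $\Pi_j$ whose labels lie in $Y$ and, if $\ell\ge2$, to the left of $L(c_2)$. By Property~1, they form a subpath of $\Pi_j$ that starts at $v$.

In particular, $w'$ fits in $Y'$, and the cells with $c_1=v$ span a subcomplex that is a copy of $K_{w'}(Y')$, shifted in degree. Filter the quotient by this subcomplex according to the number of edges among $c_2,\dots,c_\ell$. Each layer of the filtration is a direct sum, over tuples $(c_2,\dots,c_\ell)$, of chain complexes of a path relative to its first vertex. These are acyclic, so the quotient is acyclic. Hence the inclusion of the subcomplex induces an isomorphism on homology, and the statement follows from the induction hypothesis.
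\end{proof}

\paragraph{The complete map.} We now combine the last three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Let $\pi:K\to N$ be a light resolution, as given by Lemma~\ref{lem:out}. Cells with an empty label have degree $0$, so the acyclic kernel of $\pi_\emptyset$ is zero. Thus $\pi_\emptyset$ is an isomorphism, and $K$ has exactly one cell $c_0$ with an empty label. By the first part of Lemma~\ref{lem:standard}, the morphism of Lemma~\ref{lem:in} lifts to a morphism $\tilde f:\Sigma\to K$, and necessarily $\tilde f(\emptyset)=c_0$.

Next, we define a morphism $\chi:K\to C$. Every cell of degree $0$ is sent to the empty independent set. For a cell $c$ of positive degree, $\chi(\partial c)$ is a cycle of $C(L(c))$. By lightness and~\eqref{eq:hyp}, its degree is
\[
\deg c-1<\nu(L(c))\le\rk(L(c)).
\]
By~\eqref{eq:conn}, this cycle is the boundary of a chain of $C(L(c))$, which we take as $\chi(c)$.

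The composition $\varphi\coloneqq\chi\tilde f$ is a morphism from $\Sigma$ to $C$. It therefore satisfies $\varphi(\sigma)\in C(W(\sigma))$ for all $\sigma\subseteq X$, and $\varphi(\emptyset)=\chi(c_0)=\emptyset$.
\end{proof}

\end{document}
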